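# Dual bounds and the limits of non-nested simulation in Initial Margin computations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bourgey, De Marco, Gobet and Zhou bound a nested expectation $\mathbb E[g(\mathbb E[f(X,Y)|X])]$, with $g$ convex, from above by a dual formula fitted on independent samples. We determine how much any other use of such samples can gain. Suppose that the laws of $X$ and $Y$ are known, that $X$ has no atom, and that $f$ takes values in a given set of size $2^b$. We prove that every upper confidence bound which uses $N$ independent samples and is valid for all such $f$ dominates, with nearly the same confidence, a dual bound fitted on $\mathcal O(bN^2)$ samples. The order $bN^2$ is optimal. The original dual formula suffices when $g$ is piecewise affine with one kink, as for the Initial Margin; in general it must be refined. The conversion also holds for Bermudan options and their martingale duals. For $g=|\cdot|$ and Lipschitz $f$ on $[0,1]^d\times[0,1]^{d'}$ with $d'\ge d+4$, the best worst-case excess of a valid bound is of order $N^{-2/(d+d')}$, while no dual bound beats $N^{-1/(d+d')}$. Finally, we exhibit Black–Scholes claims whose Initial Margin has multilevel cost $\mathcal O(\epsilon^{-2})$, but for which non-nested upper bounds valid for all bounded claims converge at best logarithmically in the worst case.

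## 1 Introduction

Many quantities in risk management are nested expectations

$$I(f):=\mathbb E\big[g\big(\mathbb E[f(X,Y)\,|\,X]\big)\big],\tag{1.1}$$

where $X$ describes the market up to an intermediate date and the independent variable $Y$ describes what follows. The cost of funding the Initial Margin (IM) has this form with $g=|\cdot|$, the inner expectation being a hedging position.

Bourgey, De Marco, Gobet and Zhou [BDGZ20] study two ways of computing (1.1). The first is a multilevel Monte-Carlo estimator, which evaluates $f$ many times at the same $X$. Under a moment condition and a small ball condition, it reaches accuracy $\epsilon$ with $\mathcal O(\epsilon^{-2})$ evaluations. The second is *non-nested*: it uses only independent copies of $(X,Y,f(X,Y))$, and returns lower and upper bounds whose validity requires no regularity of $f$. For convex $g$, the upper bound is the dual formula

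$$I(f)\le \mathbb E\big[g\big(f(X,Y)-\varepsilon(X,Y)\big)\big],\qquad \mathbb E[\varepsilon(X,Y)\,|\,X]=0,\tag{1.2}$$

in which the *corrector* $\varepsilon$ is fitted by regression. This is the weaker side in their experiments. For their hardest portfolio, the true value is $0.507$, the best lower bound is $0.503$, and the best upper bound is $1.375$ [BDGZ20, Table 2]. Could some other statistic of the same data do much better and still be valid for every $f$?

Our main result (Theorem 2.6) is that every valid statistic can be converted into a dual bound. Assume that the laws of $X,Y$ are known, that $X$ has no atom, and that $f$ takes values in a given set of size $2^b$. Let $U$ be computed from $N$ independent samples and satisfy $\mathbb P(U\ge I(f))\ge1-\alpha$ for every such $f$. From $U$ and $\mathcal O_\delta(bN^2)$ further samples, we construct a corrector $\hat\varepsilon$ whose dual bound $D(f,\hat\varepsilon)$ satisfies

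$$\mathbb P\big(I(f)\le D(f,\hat\varepsilon)\le U\big)\ge1-\alpha-\delta\qquad\text{for every such }f.$$

There is no additive error and no dependence on the dimensions. We count samples only, and make no claim on the arithmetic cost of the construction. The theorem also covers optimal stopping, with the martingale dual in place of (1.2).

For $g=|\cdot|$, the bound $D$ is exactly (1.2), and the order $bN^2$ cannot be reduced (Theorem 2.8). For general $g$ we decompose $g$ into calls and use one corrector per strike. This refinement is necessary as soon as $g''$ has two support points inside the range $(-1,1)$ of the payoffs (Proposition 2.9).

The quadratic gain left open by the main theorem occurs on a natural class. For $g=|\cdot|$ and Lipschitz functions on $[0,1]^d\times[0,1]^{d'}$ with $d'\ge d+4$, we build a valid bound with excess $N^{-2/(d+d')}$ and prove that this rate is optimal. No dual bound improves on $N^{-1/(d+d')}$ there (Theorem 2.10). For the IM of Lipschitz path-dependent claims, no non-nested bound valid for all bounded claims has a uniform polynomial rate (Theorem 3.1).

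Dual bounds for optimal stopping are due to Rogers [Rog02] and Haugh and Kogan [HK04]. Non-nested versions were developed by Belomestny, Bender and Schoenmakers [BBS09], see also [AKL25], and for convex functions of conditional expectations by Guo and Loeper [GL18]. These works construct and analyse particular correctors. We know of no earlier comparison of dual bounds with all valid bounds.

The closest impossibility results come from distribution-free inference. Barber [Bar20] and Zhang and Janson [ZJ20, Section 2.3] hide noise in a rapidly varying regression function, a device we use in Lemma 2.11. The obstruction in [ZJ20] is the conditional variance of the response, which vanishes in our noiseless setting. Lee and Barber [LB21] show that repeated covariates permit inference when the effective support has fewer than about $N^2$ points. The collision tests in our appendix follow that idea.

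The proof of Theorem 2.6 also draws on learning theory. Vadhan [Vad17] and Kothari and Livni [KL17] turn tests that refute random labels into learners, by a hybrid argument and boosting. Updating a model until it passes a family of tests is the method of Trevisan, Tulsiani and Vadhan [TTV09]; see [DT25] for its use with product distributions. What we add is the identification of dual bounds as the object that can be learned, an update that respects the order of time and loses nothing in the value of the bound, and the sharp sample size.

Section 2 contains the general results and the proof of the main theorem. Section 3 deals with the IM. The remaining proofs are in Appendix A.

**Notations.** We write $y_{\le t}=(y_0,\dots,y_t)$, and similarly $y_{<t}$. We use Hoeffding's lemma [Hoe63]: if $A$ takes values in an interval of length $c$, then $\log\mathbb E e^A\le\mathbb EA+c^2/8$. It implies the Azuma–Hoeffding inequality: a sum of $n$ martingale differences, each conditionally confined to an interval of length $c$, exceeds $x>0$ with probability at most $e^{-2x^2/(nc^2)}$.

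## 2 Theoretical framework

We treat two problems together. Let $Y_0=X,Y_1,\dots,Y_L$ be independent random vectors with known laws $P_0,\dots,P_L$, and fix nonempty Borel sets $\mathcal A_t\subset[-1,1]$. A *payoff* is a family $f=(f_t)$ of measurable functions with $R_t:=f_t(Y_{\le t})\in\mathcal A_t$. An *observation* is $\zeta=(Y_{\le L},R_{\le L})$. The symbols $\mathbb P_f,\mathbb E_f$ refer to one or several independent observations. The two problems are the following.

- **(N) Nested expectation.** Here $L=1$, $Y=Y_1$, $\mathcal A_0=\{0\}$, and $R=R_1=f(X,Y)$. The value $I(f)$ is (1.1), with $g:\mathbb R\to\mathbb R$ convex.
- **(S) Optimal stopping.** Here $I(f)=\sup_\tau\mathbb E_f[R_\tau]$, over stopping times of $(Y_t)$ with values in $\{0,\dots,L\}$.

**Assumption 2.1.** *The law of $X$ has no atom.*

**Assumption 2.2** (Finite precision). *The set $\mathcal A=\prod_t\mathcal A_t$ has at most $2^b$ elements, where $b\ge1$.*

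**Definition 2.3.** A *non-nested upper bound* of size $N$ and level $\alpha\in(0,1)$ is a real measurable function $U$ of $N$ independent observations and of an independent random seed, such that $\mathbb P_f(U\ge I(f))\ge1-\alpha$ for every payoff $f$.

This covers upper biased estimators. If $\mathbb E_f\hat I\ge I(f)$ and $\mathbf{Var}_f(\hat I)\le v$ for all $f$, then $\hat I+\sqrt{v/\alpha}$ has level $\alpha$.

### 2.1 Completeness of dual bounds

In problem (N), let $\mu$ be the restriction of the measure $g''$ to $(-1,1)$. There is an affine function $\ell$ such that

$$g(x)=\ell(x)+\int(x-u)_+\,\mu(\mathrm du)$$

on $[-1,1]$. We redefine $g$ by this formula on all of $\mathbb R$, which leaves $I$ unchanged and can only lower the right side of (1.2). A *corrector* is a measurable function $\varepsilon_u(x,y)$ of $u\in(-1,1)$, $x$ and $y$, with $|\varepsilon_u|\le2$ and $\mathbb E[\varepsilon_u(x,Y)]=0$. We set

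$$h_\varepsilon(\zeta):=\ell(R)+\int\big(R-\varepsilon_u(X,Y)-u\big)_+\,\mu(\mathrm du).$$

In problem (S), a *corrector* is a family of measurable functions $\varepsilon_t(y_{\le t},a_{<t})$, $1\le t\le L$, with $|\varepsilon_t|\le2$ and $\int\varepsilon_t\,P_t(\mathrm dy_t)=0$. We set

$$M_t:=\sum_{s=1}^t\varepsilon_s(Y_{\le s},R_{<s}),\qquad h_\varepsilon(\zeta):=\max_{0\le t\le L}(R_t-M_t).$$

In both problems, $\varepsilon\mapsto h_\varepsilon$ is convex, and $|h_\varepsilon|\le B$ for a constant $B$ independent of $\varepsilon$. By Jensen's inequality in (N) and optional stopping in (S), the *dual bound* satisfies

$$D(f,\varepsilon):=\mathbb E_f[h_\varepsilon]\ge I(f).\tag{2.1}$$

In (N) we call $\varepsilon$ *simple* if it does not depend on $u$; then (2.1) is (1.2). If $\mu$ is carried by one point, as for $g=|\cdot|$, every corrector is equivalent to a simple one. In (S), (2.1) is the bound of [Rog02, HK04]. A *rule* is a measurable procedure, possibly randomized, that builds a corrector from observations.

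Our rule maintains a random description of the unknown payoff. Under Assumption 2.2, a *model* is a function

$$k(y,a)=\prod_{t=0}^Lk_t(a_t\,|\,y_{\le t},a_{<t}),$$

where each $k_t$ is a measurable probability kernel on $\mathcal A_t$, bounded below by a positive constant. It is the density of a law $\mathbb P_k$ on observations with respect to $\Lambda:=P_0\otimes\dots\otimes P_L\otimes(\text{counting measure})$. Define

$$\bar I(k):=\inf_\varepsilon\mathbb E_k[h_\varepsilon],\qquad\mathcal L_f(k):=-\mathbb E_f[\log k]\ge0.$$

Two facts are needed. The first says that a bound valid for deterministic payoffs is forced, on noisy data, to exceed the best dual bound.

**Proposition 2.4** (Validity under a model). *Let Assumptions 2.1 and 2.2 hold, and let $U$ be a non-nested upper bound of level $\alpha$. For every model $k$ and every $q<\bar I(k)$, we have $\mathbb P_k(U\le q)\le\alpha$.*

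*If $k$ depends measurably on a parameter, so does $\bar I(k)$, and for each $\theta>0$ a corrector with $\mathbb E_k[h_\varepsilon]\le\bar I(k)+\theta$ can be selected measurably.*

**Proposition 2.5** (Tilting a model). *Let Assumption 2.2 hold. Let $k$ be a model and let $\rho$ be a measurable function, bounded away from $0$ and $\infty$, with $\mathbb E_k[\rho]=1$. There is an explicit model $k^\rho$ such that*

$$\mathcal L_f(k^\rho)\le\mathcal L_f(k)-\mathbb E_f[\log\rho]\qquad\text{for every payoff }f.$$

These are proved in Sections 2.3 to 2.5. They lead to the main result.

**Theorem 2.6.** *Consider problem (N) or (S) under Assumptions 2.1 and 2.2. Let $U$ be a non-nested upper bound of size $N$ and level $\alpha$. Let $\delta\in(0,1)$ and*

$$m:=\big\lceil128\,N\delta^{-2}\big(b+\log(4/\delta)\big)\big\rceil.$$

*There is a rule which, from the value of $U$ and $mN$ further independent observations, builds a corrector $\hat\varepsilon$ such that*

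$$\mathbb P_f\big(I(f)\le D(f,\hat\varepsilon)\le U\big)\ge1-\alpha-\delta\qquad\text{for every payoff }f.$$

**Remark 2.7.** Conversely, a fitted corrector gives a non-nested upper bound: average $h_{\hat\varepsilon}$ over $N'$ new observations and add $B/\sqrt{\alpha N'}$. Thus, under these assumptions, a class of payoffs admits non-nested upper bounds with polynomially decreasing excess exactly when it admits fitted dual bounds with polynomially decreasing gap. For a statistic that reads real payoffs after rounding, the theorem applies to the rounded payoff.

*Proof of Theorem 2.6.* Let $q$ be the observed value of $U$. The maximum $I^*$ of $h_0$ equals $I(f^*)$ for a constant payoff $f^*$. If $q\ge I^*$, we return $\hat\varepsilon=0$, and then $D(f,0)\le q$. Assume from now on that $q<I^*$.

▷ *The rule.* Put $\gamma=\delta/2$. Let $\psi(z_1,\dots,z_N)$ be the probability, over the seed, that the statistic is at most $q$ on the data $z_1,\dots,z_N$, and let $w=e^{4\gamma\psi}$. Let $\theta_j=c/j$, where $c>0$ is such that $(1+B^2/2)\sum_j\theta_j^2\le1/4$.

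Start from the uniform model, for which $\mathcal L_f\le b\log2$. Repeatedly replace the current model $k$ by $k^\rho$, with $\rho$ chosen as follows.

- *Dual step, if $\bar I(k)\le q$.* If this is the $j$-th dual step, select $\varepsilon^j$ with $\mathbb E_k[h_{\varepsilon^j}]\le q+\theta_j$. Take $\rho$ proportional to $\exp(\theta_jh_{\varepsilon^j})$. No observation is used.
- *Data step, if $\bar I(k)>q$.* Draw $N$ new observations $\zeta_1,\dots,\zeta_N$. Let $w_i(z_1,\dots,z_i)$ be the integral of $w$ in its last $N-i$ arguments under $\mathbb P_k$. Take
$$\rho=\frac1N\sum_{i=1}^N\rho_i,\qquad\rho_i(z)=\frac{w_i(\zeta_1,\dots,\zeta_{i-1},z)}{w_{i-1}(\zeta_1,\dots,\zeta_{i-1})}.$$
Note that $\mathbb E_k[\rho_i]=1$ and $e^{-4\gamma}\le\rho_i\le e^{4\gamma}$.

Stop after $m$ data steps. Return $\hat\varepsilon=\sum_j\theta_j\varepsilon^j/\sum_j\theta_j$, or $0$ if no dual step was made.

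▷ *The rule terminates.* Call $\int\log\rho\,\mathrm d\mathbb P_f$ the *gain* of a step for $f$. By Proposition 2.5 and $\mathcal L_f\ge0$, the accumulated gain never exceeds $b\log2$. This holds for every payoff, whether or not it generated the data. By Hoeffding's lemma, the gain of the $j$-th dual step is at least

$$\theta_j\big(D(f,\varepsilon^j)-q\big)-(1+B^2/2)\,\theta_j^2.\tag{2.2}$$

A data step gains at least $-4\gamma$. Applying this to $f^*$ and using (2.1), we get

$$(I^*-q)\sum_j\theta_j\le b\log2+\tfrac14+4\gamma m,$$

where the sum runs over the dual steps made so far. The harmonic series diverges, so there are finitely many dual steps.

▷ *Gain of the data steps.* Now let $f$ be the true payoff, and put $F(x)=\mathbb P_f(U\le x)$. We have $F(q)\ge\alpha+\gamma$ except with probability at most $\alpha+\gamma$. Condition on such a value of $q$.

In a data step, Proposition 2.4 gives $\mathbb E_k[\psi]\le\alpha$. Hence $\log w_0\le4\gamma\alpha+2\gamma^2$ by Hoeffding's lemma. Set

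$$\Delta_0=4\gamma\big(F(q)-\psi(\zeta_1,\dots,\zeta_N)\big),\qquad\Delta_i=\log\rho_i(\zeta_i)-\int\log\rho_i\,\mathrm d\mathbb P_f\quad(1\le i\le N).$$

The sum $\sum_i\log\rho_i(\zeta_i)$ telescopes to $4\gamma\psi(\zeta_1,\dots,\zeta_N)-\log w_0$. By concavity of the logarithm,

$$N\int\log\rho\,\mathrm d\mathbb P_f\ge\sum_{i=1}^N\int\log\rho_i\,\mathrm d\mathbb P_f\ge2\gamma^2-\Delta_0-\sum_{i=1}^N\Delta_i.\tag{2.3}$$

Over all the data steps, the $m$ variables $\Delta_0$ form a martingale difference sequence. So do the $mN$ variables $\Delta_i$ with $i\ge1$. Each is conditionally confined to an interval of length $4\gamma$. Therefore each of the two sums exceeds $m\gamma^2/2$ with probability at most $e^{-m\gamma^2/(32N)}\le\delta/4$. Outside these events, (2.3) shows that the data steps gain at least $m\gamma^2/N\ge32b$ in total.

▷ *Conclusion.* Combining this with (2.2), we obtain, with probability at least $1-\alpha-\delta$, that either $q\ge I^*$ or

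$$\sum_j\theta_j\big(D(f,\varepsilon^j)-q\big)\le b\log2+\tfrac14-32b<0.$$

In the second case at least one dual step was made, and convexity gives $D(f,\hat\varepsilon)<q$. □

### 2.2 Optimality and convergence rates

In this section we consider problem (N), and $X,Y$ are uniform on $[0,1]$ unless otherwise stated. The negative statements on dual bounds hold for all integrable correctors, bounded or not. The proofs are in Appendix A.

First, both factors of the sample size $bN^2$ are needed.

**Theorem 2.8.** *Let $g=|\cdot|$ and $\alpha,\delta\in(0,1)$. There are $c>0$ and $N_0$, depending only on $\alpha,\delta$, with the following property. Let $b\ge1$ and $N\ge N_0$ be integers, and let $\mathcal A_1=\{\sum_{i=1}^b\pm2^{-i}\}$. There is a non-nested upper bound $U$ of size $N$ and level $\alpha$ such that, for every rule using at most $cbN^2$ observations, some payoff $f$ satisfies*

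$$I(f)=0,\qquad\mathbb P_f\big(U\le\tfrac1{20}\big)\ge1-\delta,\qquad\mathbb P_f\big(D(f,\hat\varepsilon)\ge\tfrac1{10}\big)\ge1-\delta.$$

Next, the original formula (1.2) is complete, in the sense of Theorem 2.6 for every finite $\mathcal A_1$, only when $\mu$ is carried by one point. Otherwise no training size is enough.

**Proposition 2.9.** *Suppose that $\mu$ has at least two support points in $(-1,1)$. There are $c>0$ and a class $\mathcal G$ of $\{-1,0,1\}$-valued payoffs such that:*

1. *One fixed corrector satisfies $D(f,\varepsilon)=I(f)$ for all $f\in\mathcal G$.*
2. *For every $n$, every $\delta>0$ and every rule that builds a simple corrector from $n$ observations, some $f\in\mathcal G$ satisfies $\mathbb P_f(D(f,\hat\varepsilon)\ge I(f)+c)\ge1-\delta$.*

Finally, we find the exact rate on the Lipschitz class. Finite precision is not assumed here, and validity is required for all measurable payoffs with values in $[-1,1]$.

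**Theorem 2.10.** *Let $g=|\cdot|$, $\mathcal A_1=[-1,1]$, and let $X,Y$ be uniform on $[0,1]^d$ and $[0,1]^{d'}$, with $d\ge1$ and $d'\ge d+4$. Put $s=d+d'$, and let $\mathrm{Lip}$ be the set of payoffs that are $1$-Lipschitz for the sup-norm. For $\alpha,\delta\in(0,1)$, there are $c,C>0$ such that the following hold for all $N\ge1$.*

1. *Some non-nested upper bound of size $N$ and level $\alpha$ satisfies $\mathbb P_f(U\le I(f)+CN^{-2/s})\ge1-\delta$ for all $f\in\mathrm{Lip}$.*
2. *For every non-nested upper bound of size $N$ and level $\alpha$, some $f\in\mathrm{Lip}$ satisfies $\mathbb P_f(U\ge I(f)+cN^{-2/s})\ge1-\alpha-\delta$.*
3. *For every rule using $N$ observations, some $f\in\mathrm{Lip}$ satisfies $\mathbb P_f(D(f,\hat\varepsilon)\ge I(f)+cN^{-1/s})\ge1-\delta$.*

### 2.3 Proof of Proposition 2.4 for nested expectations

Say that a jointly measurable family of payoffs $(f^v)$, indexed by an open unit cube, *realizes* the model $k$ if

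$$\int\mathbb P_{f^v}\,\mathrm dv=\mathbb P_k\ \text{ for one observation},\qquad\int I(f^v)\,\mathrm dv\ge\bar I(k).\tag{2.4}$$

The next lemma applies to both problems.

**Lemma 2.11.** *Under Assumption 2.1, if some family realizes $k$, then $\mathbb P_k(U\le q)\le\alpha$ for all $q<\bar I(k)$.*

*Proof.* Partition the state space of $X$ into $J$ cells of equal probability. Draw independent uniform indices $V_1,\dots,V_J$, and let $\tilde f$ be the payoff that equals $f^{V_j}$ when $X$ is in cell $j$.

In both problems $I(f)=\mathbb E[\iota_f(X)]$, where $\iota_f(x)$ is uniformly bounded and depends only on $f(x,\cdot)$. In (S), it is the value obtained by backward induction. Hence $I(\tilde f)$ is a sum of $J$ independent terms of size $\mathcal O(1/J)$. As $J\to\infty$, it converges in probability to $\int I(f^v)\,\mathrm dv>q$.

When the $N$ sampled values of $X$ fall in distinct cells, the observations use independent indices. Their joint law, averaged over $\tilde f$, is thus within $N^2/J$ of $\mathbb P_k^{\otimes N}$ in total variation. Since $U$ is valid for each value of $\tilde f$,

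$$\mathbb P_k(U\le q)\le\alpha+\mathbb P\big(I(\tilde f)\le q\big)+N^2/J.$$

Let $J\to\infty$. □

In problem (N), we realize $k$ by the comonotone coupling, using the classical decomposition of a call on a comonotone sum [DDG⁺02]. Let $F_{x,y}$ be the distribution function of $R$ given $(X,Y)=(x,y)$ under $\mathbb P_k$. For $v\in[0,1]$, put

$$Q_v(x,y)=\inf\{a\in[-1,1]:F_{x,y}(a)\ge v\},\qquad G_v(x)=\mathbb E[Q_v(x,Y)].$$

These functions are nondecreasing and left-continuous in $v$, and $Q_0=-1$. Denote their right limits by $Q_{v+},G_{v+}$, with $Q_{1+}=G_{1+}=1$. The payoffs $f^v=Q_v$, $0<v<1$, satisfy the first condition in (2.4).

Fix $x$ and $u\in(-1,1)$, and let $v^*=\sup\{v:G_v(x)\le u\}$. Then $G_{v^*}(x)\le u\le G_{v^*+}(x)$. Take the smallest $\beta\in[0,1]$ for which

$$\kappa(y):=(1-\beta)\,Q_{v^*}(x,y)+\beta\,Q_{v^*+}(x,y)$$

has mean $u$, and define $\varepsilon_u(x,y)=\kappa(y)-u$. This is a corrector.

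For each $v\in(0,1)$, the function $Q_v(x,\cdot)-\kappa$ has constant sign: it is nonpositive if $v\le v^*$ and nonnegative if $v>v^*$. Consequently

$$\mathbb E\big[(Q_v(x,Y)-\varepsilon_u(x,Y)-u)_+\big]=(G_v(x)-u)_+.$$

Integrating in $u$ and $x$ gives $D(f^v,\varepsilon)=I(f^v)$. Thus $\bar I(k)\le\mathbb E_k[h_\varepsilon]=\int I(f^v)\,\mathrm dv$, which completes (2.4).

By (2.1), every corrector $\varepsilon'$ has $\mathbb E_k[h_{\varepsilon'}]\ge\int I(f^v)\,\mathrm dv$. So $\varepsilon$ is a minimizer, and the explicit formulas give the measurability statement. □

### 2.4 Proof of Proposition 2.4 for optimal stopping

Fix a sequence of correctors that is dense, in $L^1(\Lambda)^L$, in the set of all correctors. Since $k\le1$, the number $\bar I(k)$ is the infimum along this sequence. Selecting the first suitable term gives the measurability statement.

It remains to realize $k$. The construction lets the law of the rewards depend on whether exercise has occurred, as in the work of Hobson and Neuberger [HN17] on model-free American bounds.

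▷ *A minimax step.* Let $\Pi$ be the set of measurable maps $\pi=(\pi_0,\dots,\pi_L)$ from observations to the probability simplex. It is convex and weakly compact in $L^2(\mathbb P_k)^{L+1}$. We use Fan's theorem [Fan53]: an infimum over a convex set and a maximum over a compact convex set can be exchanged for a function that is convex in the first variable, and concave and continuous in the second. It provides $\pi\in\Pi$ with

$$\bar I(k)=\inf_\varepsilon\mathbb E_k\Big[\sum_t\pi_t(R_t-M_t)\Big].$$

Let $\mathcal H_t=\sigma(Y_{\le t},R_{\le t})$ and $\mathcal H_t^-=\sigma(Y_{\le t},R_{<t})$. Conditional expectations under $\mathbb P_k$ are defined everywhere, by integration against the kernels. Set

$$e_t=\mathbb E_k\Big[\sum_{s\ge t}\pi_s\Big|\mathcal H_t\Big],\qquad c_t=\mathbb E_k\Big[\sum_{s>t}\pi_s\Big|\mathcal H_t\Big],\qquad\bar e_t=\mathbb E_k[e_t|\mathcal H_t^-].$$

Write $c_t=\kappa_te_t$, with $\kappa_t\in[0,1]$ an $\mathcal H_t$-measurable variable and $\kappa_L=0$. For $t\ge1$ we have $\mathbb E_k[\bar e_t|\mathcal H_{t-1}]=c_{t-1}$, and we put $\beta_t=\mathbb E_k|\bar e_t-c_{t-1}|$.

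Let $\chi_t=\operatorname{sgn}(\bar e_t-c_{t-1})$. Then $\varepsilon_t=\chi_t-\mathbb E_k[\chi_t|\mathcal H_{t-1}]$ is a corrector, and

$$\mathbb E_k\Big[\sum_t\pi_tM_t\Big]=\sum_{t\ge1}\mathbb E_k[\varepsilon_t\bar e_t]=\sum_{t\ge1}\beta_t.$$

Therefore

$$\bar I(k)\le\sum_t\mathbb E_k[(1-\kappa_t)e_tR_t]-\sum_{t\ge1}\beta_t.\tag{2.5}$$

▷ *Removing anticipation.* Define $e'_0=1$, $c'_t=\kappa_te'_t$, and for $t\ge1$,

$$e'_t=\begin{cases}e_t\,c'_{t-1}/\bar e_t&\text{if }c'_{t-1}<\bar e_t,\\ e_t&\text{if }c'_{t-1}=\bar e_t,\\ 1-(1-e_t)(1-c'_{t-1})/(1-\bar e_t)&\text{if }c'_{t-1}>\bar e_t.\end{cases}$$

Then $e'_t\in[0,1]$ and $\mathbb E_k[e'_t|\mathcal H_t^-]=c'_{t-1}$. Given $\mathcal H_t^-$, the difference $e'_t-e_t$ has constant sign. Writing $d_t=|e'_t-e_t|$, we deduce

$$\mathbb E_k[d_t]=\mathbb E_k|c'_{t-1}-\bar e_t|\le\mathbb E_k[\kappa_{t-1}d_{t-1}]+\beta_t.$$

Since $d_0=0$ and $\kappa_L=0$, summation yields $\sum_t\mathbb E_k[(1-\kappa_t)d_t]\le\sum_{t\ge1}\beta_t$. As $|R_t|\le1$, inequality (2.5) implies

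$$\bar I(k)\le\sum_t\mathbb E_k[(1-\kappa_t)e'_tR_t].\tag{2.6}$$

▷ *Construction of the payoffs.* We generate rewards and an exercise date $\tau$ forward in time, with $c'_{-1}=1$. At date $t$, observe $Y_t$ and proceed as follows.

- If exercise has not occurred, draw $R_t$ with probabilities $k_te'_t/c'_{t-1}$. Then exercise with probability $1-\kappa_t$.
- If exercise has occurred, draw $R_t$ with probabilities $k_t(1-e'_t)/(1-c'_{t-1})$.

These are probability vectors because $\mathbb E_k[e'_t|\mathcal H_t^-]=c'_{t-1}$. When a denominator vanishes, use $k_t$ instead.

By induction, the law of $(Y_{\le t},R_{\le t})$ restricted to $\{\tau\ge t\}$ is $e'_t\,\mathrm d\mathbb P_k$, and restricted to $\{\tau<t\}$ it is $(1-e'_t)\,\mathrm d\mathbb P_k$. So the observation has law $\mathbb P_k$, and $\mathbb E[R_\tau]$ is the right side of (2.6).

Perform all the draws with an independent uniform vector $V\in(0,1)^{2L+2}$. For fixed $V=v$, the rewards form a payoff $f^v$ and $\tau$ is a stopping time of $(Y_t)$. Hence $\int I(f^v)\,\mathrm dv\ge\mathbb E[R_\tau]\ge\bar I(k)$, and Lemma 2.11 applies. □

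### 2.5 Proof of Proposition 2.5

The function $k\rho$ is a probability density with respect to $\Lambda$, bounded away from $0$ and $\infty$. Factor it into successive conditional densities:

$$k\rho=\prod_tp_t(y_t\,|\,y_{<t},a_{<t})\;k^\rho_t(a_t\,|\,y_{\le t},a_{<t}),\qquad\int p_t\,P_t(\mathrm dy_t)=1.$$

Then $k^\rho=\prod_tk_t^\rho$ is a model. Under $\mathbb P_f$, the variable $Y_t$ has law $P_t$ and is independent of $(Y_{<t},R_{<t})$. Thus $\mathbb E_f[p_t]=1$, and $\mathbb E_f[\log p_t]\le0$ by Jensen's inequality. Taking logarithms in the factorization gives $\mathbb E_f[\log k^\rho]\ge\mathbb E_f[\log k]+\mathbb E_f[\log\rho]$. □

## 3 Application to the Initial Margin

We now give a lower bound for the IM itself. It requires validity only for actual claims, and does not assume finite precision.

Consider the Black–Scholes model $S_t=S_0e^{(r-\sigma^2/2)t+\sigma W_t}$ with $r,\sigma>0$, and fix $0<\tilde T<T$. A *claim* is a bounded measurable function $\xi$ of $(W_t)_{t\le T+1}$, representing discounted cash flows. Write $\xi=\mathbb E[\xi]+\int Z^\xi_t\,\mathrm dW_t$. As in [BDGZ20, (3.5)], the IM cost over $[0,\tilde T]$ is proportional to

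$$I(\xi)=\frac1{\tilde T}\,\mathbb E\int_0^{\tilde T}|Z_t^\xi|\,\mathrm dt.$$

Let $\xi^0=e^{-rT}(a-|S_T-K|)_+$, with $0<a<K$, be the butterfly option. Let $\mathcal C$ be the class of claims $\xi^0+F$, where the forward-starting leg $F$ is a function of finitely many increments of $W$ after $T$, bounded by $1$ and $2$-Lipschitz for the sup-norm of the path.

The leg $F$ does not affect the hedge before $T$. For $\xi\in\mathcal C$ and $t\le\tilde T$,

$$Z_t^\xi=Z_t^{\xi^0}=\mathbb E\Big[\xi\,\frac{W_T-W_t}{T-t}\Big|S_t\Big].$$

Thus $I(\xi)$ is a nested expectation whose inner mean is that of the butterfly, and whose integrand has moments of every order, bounded uniformly on $\mathcal C$. By [BDGZ20, Theorems 2.6 and 3.4], the antithetic multilevel estimator reaches mean-squared error $\mathcal O(\epsilon^2)$ with $\mathcal O(\epsilon^{-2})$ payoff evaluations, uniformly on $\mathcal C$. Non-nested upper bounds are much slower.

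**Theorem 3.1.** *Let $N\ge2$ and $\alpha,\delta\in(0,1)$. Let $U$ be a possibly randomized function of $N$ independent copies of $(W,\xi(W))$. Suppose that $\mathbb P(U\ge I(\xi))\ge1-\alpha$ for every claim with $|\xi|\le a+1$. Then some $\xi\in\mathcal C$ satisfies*

$$\mathbb P\Big(U\ge I(\xi)+\frac c{\log^3(N/\delta)}\Big)\ge1-\alpha-\delta,$$

*where $c>0$ depends only on $S_0,r,\sigma,\tilde T,T,K,a$.*

*Proof.* ▷ *Two families with nearly the same data.* Let $n=\lceil\log_2(N^2/\delta)\rceil$. Let $G_1,\dots,G_n$ be the increments of $W$ over $n$ equal periods of $[T,T+1]$, and set $H=\min(1,|G_1|,\dots,|G_n|)$. For a uniformly random map $\omega:\{\pm1\}^n\to\{\pm1\}$, put

$$\xi=\xi^0+\omega(\operatorname{sgn}G_1,\dots,\operatorname{sgn}G_n)\,H.$$

Since $H$ vanishes wherever a sign changes, the second term is $1$-Lipschitz in $(G_i)$ for the sup-norm. Hence $\xi\in\mathcal C$.

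Next let $t_0=\tilde T/2$, and partition $\mathbb R$ into $J$ cells that are equally likely for $W_{t_0}$. Let $\omega'$ take independent fair signs on these cells, and put

$$\xi'=\xi^0+\omega'(W_{t_0})\operatorname{sgn}(W_T-W_{t_0})\,H.$$

Let $\mathbb Q$ be the law of $N$ independent paths with reported payoffs $\xi^0\pm H$, the signs being independent and fair. The data generated by $\xi$ can be coupled to agree with $\mathbb Q$ unless two paths share a sign pattern. The same holds for $\xi'$ unless two paths share a cell. The total variation distances to $\mathbb Q$ are therefore at most $N^22^{-n}\le\delta$ and $N^2/J$, respectively.

▷ *The margin of $\xi'$.* Put $\eta=\mathbb E[H]$ and $\chi_t=2p_{T-t}(W_t-W_{t_0})$, where $p_v$ is the centered Gaussian density of variance $v$. For $t\le\tilde T$,

$$Z_t^{\xi'}=Z_t^{\xi^0}+\mathbf 1_{t>t_0}\,\omega'(W_{t_0})\,\eta\chi_t.$$

Both terms are bounded, so the cells make independent contributions of size $\mathcal O(1/J)$ to $I(\xi')$. We also have $\frac12(|x+y|+|x-y|)=|x|+(|y|-|x|)_+$. Hence, as $J\to\infty$, $I(\xi')$ converges in probability to $I(\xi^0)+\Gamma$, where

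$$\Gamma=\frac1{\tilde T}\int_{t_0}^{\tilde T}\mathbb E\big[(\eta\chi_t-|Z_t^{\xi^0}|)_+\big]\,\mathrm dt.$$

▷ *A lower bound on $\Gamma$.* Let $v(t,x)=\mathbb E[\xi^0|W_t=x]$, so that $Z_t^{\xi^0}=\partial_xv(t,W_t)$. On $[0,\tilde T]\times\mathbb R$, the function $v$ is continuous and positive, $\partial_x^2v$ is bounded, and $v\to0$ as $|x|\to\infty$, uniformly in $t$. So $v(t,\cdot)$ has a maximum point $x_t$ in a fixed bounded interval, and $|Z_t^{\xi^0}|\le C|W_t-x_t|$.

Let $t\in[3\tilde T/4,\tilde T]$. On the set $\{|W_{t_0}|\le1,\ |W_t-x_t|\le1\}$, both $\chi_t$ and the density of $(W_{t_0},W_t)$ are bounded below by positive constants. Restricting further to $|W_t-x_t|\le c_1\eta$, with $c_1$ small, gives $\Gamma\ge c_2\eta^2$.

Since $\mathbb P(|G_i|\le x)\le x\sqrt n$, we have $H\ge n^{-3/2}/2$ with probability at least $1/2$. Thus $\eta\ge n^{-3/2}/4$ and $\Gamma\ge c_3n^{-3}$.

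▷ *Conclusion.* Apply the validity of $U$ to $\xi'$ and let $J\to\infty$. We obtain $\mathbb Q(U\ge I(\xi^0)+\Gamma/2)\ge1-\alpha$. Under the random claim $\xi$, the same event has probability at least $1-\alpha-\delta$. This remains true for some fixed $\omega$, and $I(\xi)=I(\xi^0)$. □

**Remark 3.2.** Taking $H=1$ gives a digital leg with $n$ resets. The same proof shows that the worst-case excess then stays above a positive constant as long as $N^2\le\delta2^n$.

## 4 Conclusion

Under Assumptions 2.1 and 2.2, the gain available to any non-nested upper bound over the best fitted dual bound is at most a reduction of the sample size from order $bN^2$ to $N$, and this gain can occur. To go further, one must restrict the payoffs for which the bound is valid, or give up independent sampling, as multilevel estimators do. We do not know whether the conversion of Theorem 2.6 can be made computationally efficient, or whether the exponent $3$ in Theorem 3.1 is optimal.

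## A Technical proofs

### A.1 Two auxiliary lemmas

Partition the state space of $(X,Y)$ into $J$ cells of equal probability, and fix a measurable set of pairs of observations, called *conflicts*. Let $\pi(f)$ be the probability that two independent observations conflict, given that they lie in the same cell.

**Lemma A.1.** *For each integer $K\ge1$, there is a test on $N$ observations that accepts with probability at most $e^{-K\pi(f)}$, and with probability at least $1-4K\sqrt J/N$ when $\pi(f)=0$.*

*Proof.* Read observations until two fall in the same cell. Record this pair and start a new round. Accept if $K$ rounds are completed within $N$ observations and none of the $K$ pairs conflicts.

On an infinite sample, the rounds are independent. The choice of a pair depends only on the cell labels, and its cell is uniform by symmetry. So each pair conflicts with probability $\pi(f)$, which gives the first bound.

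The mean length of a round is at most $\sum_{i\ge0}e^{-i(i-1)/(2J)}\le4\sqrt J$. Markov's inequality gives the second bound. □

**Lemma A.2.** *Let $f_\omega$, $\omega\in\{\pm1\}^J$, be payoffs whose restriction to cell $j$ depends only on $\omega_j$. Suppose that, for all correctors in some class,*

$$D(f_\omega,\varepsilon)-I(f_\omega)=\sum_j\Gamma_j(\omega_j,\varepsilon),\qquad\Gamma_j\ge0,\qquad\Gamma_j(1,\varepsilon)+\Gamma_j(-1,\varepsilon)\ge\frac{2a}J.$$

*For every rule with values in this class that uses at most $J/2$ observations, there is $\omega$ for which the gap is at least $a/8$ with probability at least $1-8/J$.*

*Proof.* Draw $\omega$ uniformly. Given the data and the seed, the signs of the $J'\ge J/2$ unvisited cells are independent and fair. Each such cell contributes at least $a/J$ with probability at least $1/2$. By Chebyshev's inequality, at least $J'/4$ of them do so, except with probability $4/J'$. Averaging over $\omega$ gives the claim. □

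### A.2 Proof of Theorem 2.8

Put $K=\lceil640\log(1/\alpha)\rceil$ and $J=\lfloor(\delta N/(8K))^2\rfloor$. Choose $N_0$ so that $6400/N\le\min(\alpha,\delta/2)$ and $J\ge3200/\delta$ for $N\ge N_0$.

Extract from $Y$ a uniform triple $(j,\mathbf u,\mathbf w)\in\{1,\dots,J\}\times\mathbb F_2^b\times\mathbb F_2^b$. The index $j$ is the cell. The map $\nu(\mathbf r)=\sum_i2^{-i}(-1)^{r_i}$ is a bijection from $\mathbb F_2^b$ onto $\mathcal A_1$. For symmetric $b\times b$ matrices $A_1,\dots,A_J$ over $\mathbb F_2$, define

$$f_A=\nu(A_j\mathbf u+\mathbf w).$$

Averaging over $\mathbf w$ shows that $I(f_A)=0$. Symmetry lets two observations check each other without revealing the matrix, as in Blom's key distribution scheme [Blo85].

▷ *The upper bound.* For any payoff $f$, put $\mathbf r(X,Y)=\nu^{-1}(f(X,Y))+\mathbf w$. Two observations conflict if $\mathbf u'\cdot\mathbf r\ne\mathbf u\cdot\mathbf r'$. By symmetry of the matrices, $\pi(f_A)=0$.

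Let $(X,Y),(X',Y')$ be a random pair in a common cell, and let $X''$ be an independent copy of $X$. If neither $(X,Y)$ nor $(X'',Y)$ conflicts with $(X',Y')$, then $\mathbf u'\cdot\mathbf r(X,Y)=\mathbf u'\cdot\mathbf r(X'',Y)$. The vector $\mathbf u'$ is uniform and independent of $(X,X'',Y)$, so it separates two distinct vectors with probability $1/2$. Therefore $\mathbb P(f(X,Y)\ne f(X'',Y))\le4\pi(f)$, and

$$I(f)\le|\mathbb E_fR|+\mathbb E|f(X,Y)-f(X'',Y)|\le|\mathbb E_fR|+8\pi(f).\tag{A.1}$$

Let $\bar R$ be the sample mean. Set $U=|\bar R|+1/40$ if the test of Lemma A.1 accepts, and $U=1$ otherwise. By Chebyshev's inequality, $|\bar R-\mathbb E_fR|\le1/80$ except with probability $\min(\alpha,\delta/2)$.

If $\pi(f)>1/640$, the test accepts with probability at most $\alpha$. If $\pi(f)\le1/640$, then (A.1) gives $U\ge I(f)$ whenever $|\bar R-\mathbb E_fR|\le1/80$. So $U$ has level $\alpha$. For $f_A$, the test accepts with probability at least $1-\delta/2$, whence $\mathbb P_{f_A}(U\le1/20)\ge1-\delta$.

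▷ *Dual bounds.* Draw the $A_j$ independently and uniformly, and consider a rule using $n\le\delta bJ/4$ observations. Let $E_j$ be the span of the $n_j$ vectors $\mathbf u$ observed in cell $j$. Call the cell *good* if the first basis vector $\mathbf e_1$ is not in $E_j$.

Given $n_j$, the cell is bad with probability at most $\min\big(1,(2^{n_j}-1)2^{-b}\big)\le n_j/b$. The expected proportion of bad cells is thus at most $\delta/4$. With probability at least $1-\delta/2$, at least half of the cells are good.

Condition on such data and on the seed. The $A_j$ remain independent, each uniform among the symmetric matrices with prescribed values on $E_j$. Let $j$ be good and let $\mathbf u\notin E_j$, which is the case for at least half of all $\mathbf u$. There is a vector $\mathbf p$ orthogonal to $E_j$ with $\mathbf p\cdot\mathbf e_1=\mathbf p\cdot\mathbf u=1$. The map $A_j\mapsto A_j+\mathbf p\mathbf p^\top$ preserves the conditional law. It flips the first coordinate of $A_j\mathbf u$, and hence the sign of $f_A$ at $(j,\mathbf u,\mathbf w)$.

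For $a,a'\in[-1,1]$ of opposite signs and any real $e$,

$$\min(|a-e|,2)+\min(|a'-e|,2)\ge|a|+|a'|.$$

Moreover, the average of $|f_A|$ over $\mathbf w$ is $1/2$. Let $D_j$ be the average of $\min(|f_A-\hat\varepsilon|,2)$ over cell $j$. It follows that $D_j$ has conditional mean at least $1/4$ when $j$ is good.

So $J^{-1}\sum_jD_j$, which is at most $D(f_A,\hat\varepsilon)$, has conditional mean at least $1/8$ and conditional variance at most $1/J$. It is at least $1/10$ except with probability $1600/J\le\delta/2$. Averaging over $A$ provides the required payoff. Since $\delta bJ/4\ge cbN^2$, the proof is complete. □

### A.3 Proof of Proposition 2.9

Choose $p\in(1/2,1)$ such that $(-p,p)$ contains two support points of $\mu$. Let $\mathcal G$ consist of the payoffs $f(x,y)=\omega(x)\mathbf 1_{y\le p}$, with $\omega:[0,1]\to\{\pm1\}$ measurable.

For the corrector $\varepsilon_u=u(\mathbf 1_{y\le p}/p-1)$, we have $f-\varepsilon_u-u=\mathbf 1_{y\le p}\,(\omega(x)-u/p)$. The positive part of this function has mean $(p\,\omega(x)-u)_+$ in $y$. This proves point 1.

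Now let $\varepsilon$ be simple. Fix $x$ and put $t=-\mathbb E[\varepsilon(x,Y)|Y>p]$. By Jensen's inequality, the gap conditional on $X=x$, when $\omega(x)=\pm1$, is at least

$$\Gamma_\pm(t)=p\,g\Big(\pm1-\frac{(1-p)t}p\Big)+(1-p)\,g(t)-g(\pm p)\ge0.$$

If $\Gamma_\pm(t)=0$, then $g$ is affine between $t$ and $\pm p$. If both vanished, $\mu$ would vanish on $(-p,p)\setminus\{t\}$, contrary to the choice of $p$.

Thus $\Gamma_++\Gamma_-$ is positive and continuous. It tends to infinity with $|t|$, because $g$ has different slopes at $-\infty$ and $+\infty$. Its minimum $2a$ is therefore positive. Point 2 follows from Lemma A.2, with $\omega$ constant on $J\ge\max(2n,8/\delta)$ equal intervals. □

### A.4 Proof of Theorem 2.10

▷ *Point 1.* Put $K=\lceil\log(1/\alpha)\rceil$. Let $\eta=2^{-l}$, with $l\ge0$ an integer, be the smallest such number satisfying $16K\eta^{-s/2}\le\delta N$. If there is none, $N$ is bounded and $U=1$ suffices. Otherwise $\eta\le CN^{-2/s}$ and $N\ge\eta^{-s/2}\ge\eta^{-d-2}$.

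For $0\le j\le l$, run the test of Lemma A.1 with $K4^j$ rounds on the dyadic cubes of side $t_j=2^j\eta$. Two observations conflict when $|R-R'|>t_j$. Let $\pi_j$ be the conflict probability. All the tests use the same sample.

With $Q$ ranging over the dyadic cubes of side $\eta$ in $[0,1]^d$, put

$$I_\eta=\sum_Q\big|\mathbb E_f[R\,\mathbf 1_{X\in Q}]\big|\le I(f),\qquad\hat I=\sum_Q\Big|\frac1N\sum_{i=1}^NR^{(i)}\mathbf 1_{X^{(i)}\in Q}\Big|.$$

Each empirical mean has variance at most $\eta^d/N$, so

$$\mathbb E_f|\hat I-I_\eta|\le(N\eta^d)^{-1/2}\le\eta.\tag{A.2}$$

Define $U=\hat I+(10+1/\alpha)\eta$ if all the tests accept, and $U=1$ otherwise.

We check validity for an arbitrary payoff. If $\pi_j>4^{-j}$ for some $j$, then test $j$ accepts with probability at most $e^{-K}\le\alpha$.

Suppose instead that $\pi_j\le4^{-j}$ for all $j$. Let $Z=(X,Y)$, and let $Z'$ be uniform in the cube of side $\eta$ containing $Z$. Comparing both with a third point, uniform in their cube of side $t_j$, gives $\mathbb P(|f(Z)-f(Z')|>2t_j)\le2\cdot4^{-j}$. Since $2t_l=2$,

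$$\mathbb E|f(Z)-f(Z')|\le2\eta+\sum_{j<l}2t_j\cdot2\cdot4^{-j}\le10\eta.$$

Also $\mathbb E\big|\mathbb E[f(Z')|X]\big|=I_\eta$. Hence $I(f)\le I_\eta+10\eta$, and (A.2) with Markov's inequality gives $\mathbb P_f(U<I(f))\le\alpha$.

Finally let $f\in\mathrm{Lip}$, so that all the $\pi_j$ vanish. As $s\ge6$, the probability that some test rejects is at most

$$\sum_j4K4^jt_j^{-s/2}/N\le8K\eta^{-s/2}/N\le\delta/2.$$

By (A.2), $U\le I(f)+(10+1/\alpha+2/\delta)\eta$ with probability at least $1-\delta$.

▷ *Point 2.* Fix a nonzero $1$-Lipschitz function $\psi$ on $[0,1]^s$ that vanishes on the boundary and is odd under $y_1\mapsto1-y_1$. For an integer $1/\eta$, divide $[0,1]^s$ into $J=\eta^{-s}$ cubes. Let $\Psi$ equal a translate of $\eta\psi(\cdot/\eta)$ on each cube, and put $f_\omega=\omega_j\Psi$ on cube $j$. Then $f_\omega\in\mathrm{Lip}$ and $I(f_\omega)=0$.

Compare this with $f'=\omega'(x)|\Psi|$, where $\omega'=\pm1$ is constant on $J$ equally likely cells of $[0,1]^d$. We have $I(f')=\eta\|\psi\|_1$.

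Draw $\omega,\omega'$ uniformly. In either case, unless two observations share a cell, the reported payoffs are $\pm|\Psi|$ with independent fair signs. So the two laws of the sample are within $N^2/J$ in total variation. Take $1/\eta=\lceil(N^2/\delta)^{1/s}\rceil$. Validity for $f'$ then gives $\mathbb P_{f_\omega}(U\ge\eta\|\psi\|_1)\ge1-\alpha-\delta$ for some $\omega$.

▷ *Point 3.* Use the same family $f_\omega$, with $1/\eta=\lceil\max(2N,8/\delta)^{1/s}\rceil$. Since $|\Psi-\varepsilon|+|-\Psi-\varepsilon|\ge2|\Psi|$, Lemma A.2 applies with $a=\eta\|\psi\|_1$. □
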